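# Approximation Rates and Saturation for Multi-Layer Riemannian Convex Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian convex potential maps model optimal transport by minima of finitely many shifted squared distances. On a closed manifold of dimension $n\ge2$, one such minimum with $N$ sites cannot approximate a diffeomorphism faster than $N^{-1/n}$. We determine how much is gained by the multi-layer block of Cohen, Amos and Lipman, which combines several minima with nonnegative weights. If the target has a uniformly $c$-concave potential of class $C^s$, $s>2$, a block with $N$ sites in total attains uniform error $N^{-\min\{1,(s-1)/n\}}$, up to a power of $\log N$. For $s\le n+1$ this exponent is optimal in the worst case. The rate then saturates: on every product of round spheres, tori included, some $C^\infty$ target forces an error of order $1/N$. The construction rests on an exact representation. Every uniformly $c$-concave potential of class $C^{n+1}$ is an average of discrete potentials that share one finite set of sites, and the order $n+1$ cannot be lowered.

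## 1. Introduction

Generative models for data on spheres, tori and other manifolds need families of maps that respect the geometry and are cheap to evaluate. The Riemannian convex potential maps (RCPMs) of Cohen et al. (2021) are such a family. Their potential is a minimum of squared distances to finitely many sites, each shifted by an offset. Cohen et al. prove that these potentials are universal on every closed manifold.

Universality comes at a price, however. A potential with $N$ sites produces a map with at most $N$ values. Micheli et al. (2026) deduce that its root-mean-square error is at least of order $N^{-1/n}$ in dimension $n$, whenever the source and target measures have densities.

Cohen et al. also propose a *multi-layer block* for spheres and their products. It combines several discrete potentials through convex combinations and a concave ReLU, and they use it in their study of continental drift. Neither their universality proof nor the lower bound above says what the extra layers contribute. It is not evident that they help, because the weights are nonnegative and the kinks of different layers cannot cancel.

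In this paper we find the approximation rate of this block, up to logarithms. We measure the uniform error of the gradient, and our targets are the uniformly $c$-concave, or *regular*, potentials of Definition 1. For $n\ge 2$ we prove the following.

- A regular $C^{n+1}$ potential is exactly the expectation of a discrete potential with fixed sites and random offsets (Theorem 1). This fails in $C^s$ for every $2<s<n+1$ (Corollary 1).
- For a regular $C^s$ potential, $s>2$, blocks with $N$ sites attain the rate $N^{-\min\{1,(s-1)/n\}}$ up to logarithms (Theorem 2). For $s\le n+1$, no better exponent holds on any $C^s$ ball (Theorem 3).
- For every nonconstant regular $C^{n+1}$ potential, the best convex combination of $K$ layers with $m$ sites each has error of order $1/(Km^{1/n})$ for large $K$ and $m$, up to a power of $\log K$ (Theorems 2 and 4).
- On products of round spheres, the ReLU does not remove the barrier at $1/N$, even for $C^\infty$ targets (Theorem 5).

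Thus, for smooth regular targets, layers raise the exponent from $1/n$ to $1$. On the manifolds for which the block was proposed, they cannot raise the worst-case exponent further.

## 2. Related Work

**Potentials on manifolds.** RCPMs build on the description of optimal maps by McCann (2001), and their multi-layer block is modeled on input convex networks (Amos et al., 2017). The closest quantitative result is the lower bound of Micheli et al. (2026), who apply it to single-layer RCPMs. They obtain faster rates with a different model, in which a neural network is followed by a $c$-transform. Their lower bound counts output values. It does not conflict with ours, since a sum of discrete potentials can have many more cells than sites; see Montúfar et al. (2021) for the Euclidean count.

**Shallow networks and zonoids.** Averages of Euclidean ReLU units are discretized in the theory of zonoids (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023), where the sharpest bounds come from discrepancy theory. Siegel and Xu (2020) show that shallow ReLU networks reach $N^{-1}\log N$ in $H^1$ for targets of high spectral Barron smoothness, and that their rate saturates there. This is the nearest analogue of our result. It uses signed coefficients and Fourier expansions, whereas we need nonnegative coefficients on a curved space.

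**Random utility.** Expected optima under additive noise are the surplus functions of discrete choice (McFadden, 1981; Feng et al., 2015). They also serve to smooth optimization layers (Berthet et al., 2020). We borrow two classical facts: Gumbel noise turns a minimum into a soft minimum, and mixed derivatives of the surplus recover the density of the noise. Our Lemma 3 localizes the second fact in coordinates given by differences of squared distances.

**Discrepancy.** Lemma 4 is a variant of a standard argument, which combines the rounding method of Beck and Fiala (1981) with the dyadic decomposition of Beck (1981). Sharper bounds for a single measure are given by Aistleitner et al. (2018). We include a proof because we must choose one point from each of several measures.

## 3. Background

Throughout, $\mathcal M$ is a smooth, connected, closed Riemannian manifold of dimension $n\ge2$ and diameter $|\mathcal M|$. We set $c(x,y)=\frac12d(x,y)^2$ and $T_\phi(x)=\exp_x(-\nabla\phi(x))$.

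### 3.1 Discrete potentials and blocks

A real function is *$c$-concave* if it is an infimum of functions $c(\cdot,y)+\alpha$. A *discrete potential* with $m$ sites is a function
$$\min_{i\le m}\big(c(\cdot,y_i)+\alpha_i\big),$$
where sites may repeat. It is $|\mathcal M|$-Lipschitz.

Given discrete potentials $\phi_1,\dots,\phi_K$ and weights $w_k\in[0,1]$, the *block* of Cohen et al. is $\psi=\psi_K$, where
$$\psi_0=0,\qquad \psi_k=(1-w_k)\phi_k+w_k\min\{0,\psi_{k-1}\}.$$
If layer $\phi_k$ has $m_k$ sites, the *size* of the block is $\sum_k m_k$. Put $\lambda_k=(1-w_k)\prod_{l>k}w_l$. Unrolling the recursion gives
$$\psi=\min_{1\le j\le K}S_j,\qquad S_j=\sum_{k\ge j}\lambda_k\phi_k,\qquad \sum_k\lambda_k\le1. \tag{1}$$

A *linear block* is a sum $\sum_k\lambda_k\phi_k$ with $\lambda_k>0$ and $\sum_k\lambda_k\le1$. It is a block up to an additive constant. Indeed, shift the layers to make them negative, put $\lambda_0=1-\sum_{k\ge1}\lambda_k$, and take $w_k=\sum_{l<k}\lambda_l\big/\sum_{l\le k}\lambda_l$.

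On products of round spheres, with circles allowed as factors, the $c$-concave functions form a convex set (Kim and McCann, 2012; Figalli et al., 2011; Sei, 2013). There every block is $c$-concave and defines an optimal map. On other manifolds $T_\psi$ is still defined almost everywhere, but need not be optimal.

### 3.2 Regular targets

The *gap* of a $C^1$ function $\phi$ is
$$D_\phi(x,z)=c(x,T_\phi z)-c(z,T_\phi z)-\phi(x)+\phi(z).$$

**Definition 1.** A function $\phi\in C^2(\mathcal M)$ is *regular* if $T_\phi z$ is never in the cut locus of $z$, and there is $\kappa>0$ such that $D_\phi(x,z)\ge\kappa\,d(x,z)^2$ for all $x,z$.

This is a form of the strong $c$-concavity of Gallouët et al. (2022). It holds if $\phi$ is $C^2$ and $c$-concave and $T_\phi$ is a diffeomorphism avoiding the cut locus. In that case the gap is positive off the diagonal and has a nondegenerate Hessian on it. By Taylor's formula and compactness, it also holds for all functions of sufficiently small $C^2$ norm; compare Glaudo (2018). For regular $\phi$, differentiating the gap at $x=z$ gives $-\nabla\phi(z)=\log_z(T_\phi z)$.

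For noninteger $s$, $C^s$ denotes the Hölder class. Convolution in charts with a kernel having enough vanishing moments gives smooth approximations $\phi^h$ of $\phi\in C^s$ such that, for integers $j\ge0$ and small $h$,
$$\|\phi-\phi^h\|_{C^j}\le Ch^{s-j}\ \ (j\le s),\qquad \|\phi^h\|_{C^j}\le C_j\max\{1,h^{s-j}\}. \tag{2}$$

### 3.3 The error

We write
$$e(\psi,\phi)=\|\nabla\psi-\nabla\phi\|_{L^\infty}=\operatorname{Lip}(\psi-\phi),$$
and let $e_N(\phi)$ be its infimum over blocks of size at most $N$.

Since $\exp$ is Lipschitz on bounded sets, $d(T_\psi,T_\phi)\le Ce(\psi,\phi)$ almost everywhere. If $\psi$ is $c$-concave and $\phi$ is regular, then also $e(\psi,\phi)\le C\operatorname{ess\,sup}d(T_\psi,T_\phi)$. This is because $-\nabla\psi$ is the velocity of a minimizing geodesic, and $\log$ is Lipschitz near the graph of $T_\phi$. On products of spheres, $e$ is therefore equivalent to the uniform error of the map.

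## 4. Averages of Discrete Potentials

We will prove the following two theorems.

**Theorem 1.** *Let $\phi\in C^{n+1}(\mathcal M)$ be regular. There are sites $y_1,\dots,y_m$ and a bounded random vector $\alpha\in\mathbb R^m$ such that*
$$\phi(x)=\mathbb E\min_{i\le m}\big(c(x,y_i)+\alpha_i\big)\qquad\text{for all }x\in\mathcal M .$$

**Theorem 2.** *There are $\tau$ and $K_0$, depending only on $n$, with the following property. Let $s>2$ and let $\phi\in C^s(\mathcal M)$ be regular. There are $C$ and $m_0$ such that, for all $K\ge K_0$ and $m\ge m_0$, some linear block $\psi$ with at most $K$ layers of at most $m$ sites satisfies*
$$e(\psi,\phi)\le C\,\frac{(\log K)^\tau}{K\,m^{1/n}}+\begin{cases}0,&s\ge n+1,\\[2pt] C\,m^{-\frac{(n-1)(s-1)}{n(n+1-s)}},&s<n+1.\end{cases}$$
*In particular, $e_N(\phi)=O\big(N^{-\min\{1,(s-1)/n\}}(\log N)^\tau\big)$.*

The proof works at a small length scale $\ell$. We first choose random offsets whose mean potential is close to the target. We then cancel the remaining error exactly, by perturbing the joint law of $n+1$ offsets at a time. Finally, we replace the expectation by $K$ well-chosen samples.

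### 4.1 The gap at a small scale

Fix a regular $\phi\in C^s$ with $s>2$. The forms $G_z=\frac12\operatorname{Hess}_xD_\phi(x,z)|_{x=z}$ are positive definite and continuous in $z$. Choose a smooth metric $\tilde g$ with $0.99\,\tilde g\le G\le1.01\,\tilde g$.

Let $\rho$ and $\|\cdot\|_k$ be the distance and the $C^k$ norm of the rescaled metric $\ell^{-2}\tilde g$. The *chart at $p$* means normal coordinates at $p$ for this metric, and we write these coordinates in capitals. As $\ell\to0$, the metric in these charts tends smoothly to the Euclidean one on bounded sets, uniformly in $p$.

In Sections 4.1–4.4, a constant is *universal* if it depends only on $n$, and $C$ denotes such a constant. All statements hold for $\ell$ below a threshold, which may depend on $\mathcal M$, $\phi$ and the other parameters.

A *base function* is a function $u=\phi^\ell+\ell^2b$ with $b$ smooth and $\|b\|_{n+4}\le\frac1{10}$. Its rescaled gap is $\Gamma=\ell^{-2}D_u$.

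**Lemma 1.** *Fix $R\ge1$. For small $\ell$, every base function satisfies the following.*

1. *In the chart at any $p$, for $|X|,|Z|\le R$, we have $\Gamma(X,Z)=A(X,Z)[X-Z,X-Z]$. Here $A$ is smooth, $0.9I\le A\le1.1I$, and $\|A\|_{C^{n+2}}\le C$. If $b=0$, then $A\to G_p$ in every $C^k$ as $\ell\to0$, uniformly in $p$.*
2. *If $\rho(x,z)\le R$, then $\frac12\rho(x,z)^2\le\Gamma(x,z)\le2\rho(x,z)^2$. Otherwise $\Gamma(x,z)\ge R^2/2$.*

*Proof.* We have $u\to\phi$ in $C^1$. Hence $D_u(\cdot,z)$ is smooth on a ball of fixed radius about $z$, and vanishes with its gradient at $z$. Use $\tilde g$-normal coordinates $x=\ell X$ and $z=\ell Z$, and put $x_t=z+t(x-z)$. Taylor's formula gives
$$A=\int_0^1(1-t)\big[\partial_x^2c(x_t,T_uz)-\partial_x^2\phi^\ell(x_t)-\ell^2\partial_x^2b(x_t)\big]\,dt. \tag{3}$$

The first two terms in the bracket together tend to $2G_p$. Their derivatives in $(X,Z)$ of order $1\le j\le n+2$ tend to zero, because (2) gives $\ell^j\|\phi^\ell\|_{C^{j+2}}\to0$ and $\ell^j\|u\|_{C^{j+1}}\to0$. If $b=0$, this holds for all $j\ge1$. The last term is the Hessian of $b$ in the variable $X$. Its norm is at most $\frac1{10}+o(1)$, and it is universally bounded in $C^{n+2}$. This proves part 1.

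For part 2 take $p=z$, so that $x_t$ is a $\tilde g$-geodesic. Formula (3) and continuity give $\frac12\tilde d^2\le D_u\le2\tilde d^2$ whenever the $\tilde g$-distance $\tilde d(x,z)$ is at most some $r_0>0$ independent of $\ell$. On $\{\tilde d\ge r_0\}$, the function $D_u$ converges uniformly to $D_\phi$, which has a positive minimum there. ∎

### 4.2 Random offsets

The function $u+\ell^2\Gamma(\cdot,z)$ equals $c(\cdot,T_uz)$ plus a constant. Therefore
$$u+\ell^2\min_j\big(\Gamma(\cdot,z_j)+a_j\big) \tag{4}$$
is a discrete potential with sites $T_uz_j$, for any points $z_j$ and numbers $a_j$.

**Definition 2.** A *local model* over $u$ with constant $P$ is a finite family of points $z_j$ and random offsets $a_j$ such that:

- every closed unit $\rho$-ball contains between $1$ and $P$ of the points, counted with multiplicity;
- $|a_j|\le P$ for all $j$;
- the indices split into groups of at most $n+1$ points and of $\rho$-diameter at most $2$, whose offset vectors are independent and have densities.

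Its *mean* is $F(x)=\mathbb E\min_j(\Gamma(x,z_j)+a_j)$.

If all offsets are bounded by $P$, the minimum is at most $2+P$. By Lemma 1, it can only be attained at points with
$$\rho(x,z_j)<3\sqrt{1+P}. \tag{5}$$

We will compute means from the identity $\mathbb EY=\int(\mathbb P(Y>t)-\mathbf 1_{t<0})\,dt$. For independent offsets with survival functions $\Omega_j(t)=\mathbb P(a_j>t)$, it reads
$$F(x)=\int_{\mathbb R}\Big[\prod_j\Omega_j\big(t-\Gamma(x,z_j)\big)-\mathbf 1_{t<0}\Big]dt. \tag{6}$$

**Lemma 2.** *For every $\eta>0$ there is $P=P(n,\eta)$ such that, for small $\ell$, every base function has a local model with constant $P$ and smooth mean $F$ satisfying $\|F\|_{n+1}\le\eta$.*

*Proof.* We choose $\theta\in(0,1)$, $\delta\in(0,1)$ and $L\ge10$, in this order. Let $\{z_j\}$ be a maximal $\delta$-separated set for $\rho$. Its Voronoi cells have rescaled volumes $v_j\in[\delta^n/C,C\delta^n]$. Set
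$$a_j=\theta^2\big(\xi_j-\log(v_j/\theta^n)\big),$$
with $\xi_j$ independent and identically distributed. Fix $p$, work in its chart with $|X|\le1$, and let $J=\{j:\rho(p,z_j)\le L\}$.

**Gumbel noise.** First let $\xi_j$ have survival function $\Omega(t)=\exp(-e^t)$, and minimize over $J$ only. Multiplying the survival functions shows that the expected minimum is
$$F^0=\theta^2(\mathbb E\xi_1-\log W),$$
where
$$W(X)=\sum_{j\in J}v_j\,k(X,Z_j),\qquad k=\theta^{-n}e^{-\Gamma/\theta^2}.$$
We claim that $W\ge1/C$ and $\|W\|_{C^{n+1}}\le C$, once $\delta$ is small in terms of $\theta$.

By Lemma 1, the derivatives of $k$ of order at most $n+2$ are bounded by $C\theta^{-C}e^{-|X-Z|^2/(2\theta^2)}$. For $|X-Z|\ge1$, this is at most $Ce^{-|X-Z|^2/4}$. Let $0\le\zeta\le1$ be a smooth cutoff, equal to $1$ on the unit ball and supported in the ball of radius $2$. Then
$$\sum_{j\in J}v_j\big(1-\zeta(X-Z_j)\big)k(X,Z_j)$$
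is nonnegative and universally bounded in $C^{n+1}$.

The rest of $W$ is a Riemann sum for
$$\int\zeta(X-Z)k(X,Z)\,dZ=\int\zeta(\theta Y)\,e^{-A(X,X-\theta Y)[Y,Y]}\,dY.$$
Its error in $C^{n+1}$ is at most $C_\theta\delta+o(1)$ as $\ell\to0$. By Lemma 1, the right side is at least $1/C$ and is universally bounded in $C^{n+1}$. This proves the claim.

Hence $\|F^0\|_{C^{n+1}}\le C\theta^2$. Fix $\theta$, and then $\delta$, so that the covariant derivatives of $F^0$ at $p$ of orders $0,\dots,n+1$ are at most $\eta/2$.

**Bounded noise.** Multiply the density $-\Omega'$ by a cutoff that equals $1$ on $[1-L,L-1]$, vanishes outside $[-L,L]$, and has derivative bounds independent of $L$. Renormalize, and let $\xi_j$ have the resulting survival function $\Omega_L$.

The original density and its derivatives are $O(e^{-|t|})$. So $\Omega_L-\Omega$ and its derivatives of order at most $n+1$ have $L^1$ and $L^\infty$ norms $O(Le^{-L})$.

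The offsets are now bounded by $L+C_{\theta,\delta}$, and we have a local model. By (5), for large $L$ only indices in $J$ can attain the minimum when $|X|\le1$. Subtract the formulas (6) for $F$ and $F^0$, changing one factor at a time. There are at most $C_\delta L^n$ factors, and the derivatives of $\Gamma$ that occur are at most $CL^2$. Leibniz's rule gives
$$\|F-F^0\|_{C^{n+1}}\le C_{\theta,\delta}L^Ce^{-L}.$$
Taking $L$ large finishes the proof, since no choice depended on $p$. ∎

### 4.3 Exact correction

The next lemma shows that averages of means fill a whole ball in $C^{n+1}$.

**Lemma 3.** *There are universal $Q,P,C_0,\eta_0>0$ such that, for small $\ell$, some smooth $b_0$ with $\|b_0\|_{n+4}\le C_0$ has the following property. For every $f\in C^{n+1}$ with $\|f\|_{n+1}\le\eta_0$, there are $Q$ local models over $\phi^\ell$, with constant $P$, whose means have average $b_0+f$.*

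*Proof.* Let $\mathcal N$ be a maximal $1$-separated set for $\rho$. Greedy coloring splits it into a universal number $Q$ of classes $\mathcal N_q$, each $30$-separated. Let $(\zeta_p)_{p\in\mathcal N}$ be a smooth partition of unity, with $\zeta_p$ supported in $\{\rho(\cdot,p)\le2\}$ and $\|\zeta_p\|_{n+1}\le C$.

**Distance coordinates.** For $p\in\mathcal N$, let $z_{p,0}=p$. Let $z_{p,1},\dots,z_{p,n}$ be the points whose coordinates in the chart at $p$ are the standard basis vectors. Write $\Gamma_i=\Gamma(\cdot,z_{p,i})$ and
$$U_p=(\Gamma_1-\Gamma_0,\dots,\Gamma_n-\Gamma_0).$$
By Lemma 1, $U_p$ tends smoothly on $\{|X|\le12\}$ to an affine map with linear part $-2G_p$. It is therefore a diffeomorphism of $\{|X|<12\}$ onto its image, and its inverse is universally bounded in $C^{n+1}$.

Define $f_p=(Q\zeta_pf)\circ U_p^{-1}$, extended by zero to $\mathbb R^n$. Then $\|f_p\|_{C^{n+1}}\le C\eta_0$. On the support of $\zeta_p$ we have $0\le\Gamma_0\le8$ and $0\le\Gamma_i\le18$, so $f_p$ is supported in $[-8,18]^n$.

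**A perturbed law.** Fix a smooth probability density $\chi$ supported in $[-20,-19]$. Fix another, $\omega$, supported in $[-40,0]$ and positive on $[-39,-1]$. The function
$$h_p(a_0,\dots,a_n)=\chi(a_0)\,f_p(a_0-a_1,\dots,a_0-a_n)$$
is supported in $[-38,-11]^{n+1}$. For a small universal $\eta_0$,
$$\prod_{i=0}^n\omega(a_i)+(-1)^{n+1}\partial_0\partial_1\cdots\partial_nh_p(a) \tag{7}$$
is therefore a probability density. Integrating once in each variable shows that its second term adds exactly $h_p(t_0,\dots,t_n)$ to $\mathbb P(a_i>t_i\text{ for all }i)$.

**The models.** Model $q$ has one background point at each element of $\mathcal N$, whose offset has a fixed smooth density supported in $[0,1]$. For each $p\in\mathcal N_q$, it also has the group $(z_{p,0},\dots,z_{p,n})$, with offsets distributed as (7). The background offsets and the groups are all independent.

Let $F_q$ be the mean, and let $F_q^0$ be the mean when $f=0$. By (5), formula (6) for $F_q^0$ locally involves a universally bounded number of factors and a bounded range of $t$. Thus $F^0_q$ is smooth and $\|F_q^0\|_{n+4}\le C_0$. Put $b_0=Q^{-1}\sum_qF_q^0$.

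The minimum $B(x)$ over the background points lies in $[0,3]$. If $\rho(x,p)\ge11$, every term from the group at $p$ is at least $50-40>3$, so this group plays no role at $x$. At most one $p\in\mathcal N_q$ has $\rho(x,p)<11$. If there is none, then $F_q(x)=F^0_q(x)$. Otherwise,
$$\begin{aligned}F_q(x)-F_q^0(x)&=\int\mathbb P(B(x)>t)\,h_p\big(t-\Gamma_0(x),\dots,t-\Gamma_n(x)\big)\,dt\\&=Q\zeta_p(x)f(x)\int\mathbb P(B(x)>t)\,\chi\big(t-\Gamma_0(x)\big)\,dt.\end{aligned}$$
If $\zeta_p(x)\ne0$, the last integrand is supported in $t\le-11$, where the probability equals $1$. Hence
$$F_q=F_q^0+Q\sum_{p\in\mathcal N_q}\zeta_pf.$$
Averaging over $q$ proves the lemma. ∎

We do not control the center $b_0$ of this ball, but we can compensate for it by changing the base function in Lemma 2.

**Proposition 1.** *There is a universal $\eta_1>0$ such that the following holds for small $\ell$. If $\|f\|_{n+1}\le\eta_1$, then $\phi^\ell+\ell^2f$ is a convex combination of $Q+1$ functions $u+\ell^2F$. In each of them, $u$ is a base function and $F$ is the mean of a local model over $u$ with a universal constant.*

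*Proof.* Define $\epsilon\in(0,1)$ by $\epsilon C_0/(1-\epsilon)=1/10$. Put $b=-\epsilon b_0/(1-\epsilon)$ and $\eta_1=\epsilon\eta_0/2$. Lemma 2 gives a model over $\phi^\ell+\ell^2b$ whose mean satisfies $\|F\|_{n+1}\le\eta_1$.

The function $f'=(f-(1-\epsilon)F)/\epsilon$ satisfies $\|f'\|_{n+1}\le\eta_0$, and
$$\phi^\ell+\ell^2f=(1-\epsilon)\big[\phi^\ell+\ell^2b+\ell^2F\big]+\epsilon\big[\phi^\ell+\ell^2(b_0+f')\big].$$
Apply Lemma 3 to the second bracket. ∎

### 4.4 From expectations to layers

Independent sampling would give an error of order $K^{-1/2}$. We do better because the sites are fixed, so the event that a given site attains the minimum is an orthant in the differences of the offsets. Here an *orthant* is a product of sets of the form $(-\infty,t)$, $(-\infty,t]$ or $\mathbb R$.

**Lemma 4.** *Let $K\ge2$, and let $\mu_1,\dots,\mu_K$ be probability measures on $\mathbb R^r$. There are points $Y_k\in\operatorname{supp}\mu_k$ such that every orthant $O$ satisfies*
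$$\Big|\sum_k\big(\mathbf 1_O(Y_k)-\mu_k(O)\big)\Big|\le C_r(\log K)^{2r}.$$

*Proof.* By the Glivenko–Cantelli theorem we may assume that each $\mu_k$ has finite support, at a total cost of $1$. Put $\nu=\sum_k\mu_k$.

**Dyadic boxes.** On each axis, split the values that occur greedily into consecutive runs. Each run is either a single value or has marginal $\nu$-mass at most $1$. Two consecutive runs have total mass greater than $1$, so there are at most $2K$ runs.

Let $L=\lceil\log_22K\rceil$ and $t=(L+1)^r$. Call a product of dyadic intervals of runs a *box*. Each point lies in at most $t$ boxes. An orthant that does not split any run is, on $\operatorname{supp}\nu$, a disjoint union of at most $t$ boxes. Any orthant lies between two such orthants whose $\nu$-masses differ by at most $r$. It therefore suffices to achieve error at most $2t$ on each box.

**Rounding.** Start from the variables $w_{k,y}=\mu_k(\{y\})$. Suppose that $V>0$ of them lie strictly between $0$ and $1$. We move only these fractional variables. We preserve each sum $\sum_yw_{k,y}=1$, and the total weight of each box that contains more than $2t$ fractional variables.

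There are at most $V/2$ nontrivial constraints of the first kind, since each involves at least two fractional variables. There are fewer than $V/2$ of the second kind. So some nonzero direction preserves all constraints, and we follow it until another variable reaches $0$ or $1$.

Repeating this selects one point for each $k$. The weight of a box changes only after at most $2t$ of its variables remain fractional, so it changes by at most $2t$. ∎

A local model has many sites, so we apply Lemma 4 to one group at a time.

**Lemma 5.** *Consider a local model with a universal constant and mean $F$. For every $K\ge2$ there are offset vectors $a^1,\dots,a^K$ such that*
$$\frac1K\sum_k\min_j\big(\Gamma(\cdot,z_j)+a^k_j\big)-F$$
*has $\rho$-Lipschitz constant at most $C(\log K)^\tau/K$, where $\tau$ is universal.*

*Proof.* Say that $i$ *wins at $x$* if it is the smallest index attaining the minimum. Let $R$ be the radius in (5). Initially let all $a^k$ equal the random offset vector of the model. We freeze the groups one after another, giving each group deterministic values that depend on $k$. We track
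$$Z(x,i)=\sum_k\mathbb P(i\text{ wins at }x\text{ for }a^k).$$

Consider the step for a group $I$. It does not affect $Z(x,i)$ unless some point of $I$ is within distance $R$ of $x$. In that case all possible winners at $x$ lie within distance $2R$ of $I$.

Let $J$ consist of $I$ and the already frozen indices within distance $2R$ of $I$. Form the vector
$$Y_k=\big(a^k_j,\ -a^k_j,\ a_j^k-a_{j'}^k\big)_{j,j'\in J}.$$
Its dimension is universally bounded, and it is random only through the offsets of $I$. Apply Lemma 4 to the laws of $Y_1,\dots,Y_K$, and freeze $I$ at the selected values. These values are still bounded by $P$.

Condition on the other unfrozen groups, whose offsets are common to all $k$ and independent of those of $I$. The event that $i$ wins at $x$ for $a^k$ is then either empty for all $k$, or equal to $\{Y_k\in O\}$ for an orthant $O$ that does not depend on $k$. So this step changes $Z(x,i)$ by at most $C(\log K)^\tau$.

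Each pair $(x,i)$ is affected by a universally bounded number of steps. At the end, the frequency with which $i$ wins at $x$ therefore differs from its original probability by at most $C(\log K)^\tau/K$.

In the original model, ties at a given $x$ have probability zero. Dominated convergence gives
$$\nabla F(x)=\sum_i\mathbb P(i\text{ wins at }x)\,\nabla_x\Gamma(x,z_i).$$
For almost every $x$, the gradient of the sampled average is the same sum with frequencies in place of probabilities. Only a universally bounded number of terms contribute, and their gradients are bounded by $C$ in the rescaled metric. ∎

### 4.5 Proofs of the theorems

From here on, constants may depend on $\mathcal M$ and on the target.

*Proof of Theorem 1.* Take $s=n+1$ and $f=\ell^{-2}(\phi-\phi^\ell)$. By (2), $\|f\|_{n+1}\le C\ell^{n-1}$. For small $\ell$, Proposition 1 and (4) express $\phi$ as a convex combination of $Q+1$ expected discrete potentials, each with fixed sites and bounded offsets. Pool the sites and select one of the models at random, according to the weights of the combination. Give the sites of the other models a sufficiently large constant offset. ∎

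*Proof of Theorem 2.* Each model in Proposition 1 has at most $C_1\ell^{-n}$ points. Set $\ell=(C_1/m)^{1/n}$, which is small when $m\ge m_0$.

If $s\ge n+1$, Proposition 1 applies to $\phi$ itself, as above. If $s<n+1$, take
$$h=H\ell^{(n-1)/(n+1-s)},\qquad f=\ell^{-2}(\phi^h-\phi^\ell),$$
with $H$ a large constant. Since $s>2$, we have $h\le\ell$ for small $\ell$. By (2),
$$\|f\|_{n+1}\le C\big(\ell^{s-2}+\ell^{n-1}h^{s-n-1}\big)=C\big(\ell^{s-2}+H^{s-n-1}\big)\le\eta_1 .$$
So Proposition 1 applies to $\phi^h$. Replacing $\phi$ by $\phi^h$ costs $Ch^{s-1}$, which is the second term in the theorem.

Let $K_0=2(Q+1)$, and apply Lemma 5 to each model with $\lfloor K/(Q+1)\rfloor$ samples. By (4), the result is a linear block. Multiplying by $\ell^2$ and returning to the original metric gives a sampling error of at most $C\ell(\log K)^\tau/K$, which is the first term.

For the last assertion, take $m=m_0$ and $K=\lfloor N/m_0\rfloor$ if $s\ge n+1$. Otherwise take
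$$m=\big\lfloor N^{(n+1-s)/(n-1)}\big\rfloor,\qquad K=\big\lfloor N^{(s-2)/(n-1)}\big\rfloor.$$
Then $Km\le N$, and both terms are $O(N^{-(s-1)/n}(\log N)^\tau)$. ∎

## 5. On the Limits of Multi-Layer Blocks

We now show that the exponents of Theorem 2 cannot be improved. Up to smoothness $n+1$, the obstacle is the number of parameters. Beyond it, the obstacle is the kinks of the layers.

### 5.1 Finite smoothness

**Theorem 3.** *Let $s>2$, and let $\mathcal B$ be any ball of positive radius in $C^s(\mathcal M)$. There is $C$ such that, for all $N\ge2$,*
$$\sup_{\phi\in\mathcal B}e_N(\phi)\ge C^{-1}(N\log N)^{-(s-1)/n}.$$

*Proof.* We compare a covering of the blocks with a packing of $\mathcal B$.

**Covering.** There are at most $2^N$ choices for the sizes of the layers. Each layer is a constant plus a discrete potential $\bar\phi_k$ whose smallest offset is $0$. Offsets above $|\mathcal M|^2$ can be lowered to that value without effect, and $0\le\bar\phi_k\le|\mathcal M|^2/2$. The same reasoning applied to (1) shows that, up to a constant,
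$$\psi=\min_j\Big(\gamma_j+\sum_{k\ge j}\lambda_k\bar\phi_k\Big),\qquad\gamma_j\in[0,|\mathcal M|^2].$$
This expression has $O(N)$ parameters in fixed compact sets, and is $C$-Lipschitz in each of them for the uniform norm. Modulo constants, the blocks of size at most $N$ are thus covered by $(CN/r)^{CN}$ uniform balls of radius $r$, for any $r<1$.

**Packing.** For small $h$, choose $J\ge h^{-n}/C$ disjoint balls $B(x_i,2h)$, and points $x_i'$ at distance $h$ from $x_i$. Take smooth bumps supported in $B(x_i,h)$, with value $\epsilon h^s$ at $x_i$. For a small fixed $\epsilon$, adding any subset of them to the center of $\mathcal B$ gives an element of $\mathcal B$. For these $2^J$ functions, the vectors $(\phi(x_i)-\phi(x_i'))_i$ are $\epsilon h^s$-separated in the maximum norm.

Suppose all of them have $e_N(\phi)<\epsilon h^{s-1}/4$. The corresponding vectors for their approximating blocks are then $\epsilon h^s/2$-separated. So these blocks are $\epsilon h^s/4$-separated modulo constants, which forces
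$$h^{-n}\le CN\log(CN/h^s).$$
This fails for $h=(C'N\log N)^{-1/n}$ with $C'$ large. ∎

**Corollary 1.** *For every $2<s<n+1$, some regular $\phi\in C^s(\mathcal M)$ has no representation as in Theorem 1.*

*Proof.* Suppose $\phi$ has such a representation. By Fubini's theorem and dominated convergence, for almost every $x$,
$$\nabla\phi(x)=\sum_i\mathbb P(i\text{ wins at }x)\,\nabla_xc(x,y_i).$$
Lemma 4, applied to the law of $(\alpha_i-\alpha_j)_{i,j}$, gives $e_N(\phi)=O(N^{-\beta})$ for every $\beta<1$.

Fix $\beta\in((s-1)/n,1)$. For each integer $j$, the set $\{\phi:e_N(\phi)\le jN^{-\beta}\text{ for all }N\}$ is closed in $C^s$. It has empty interior by Theorem 3. By Baire's theorem, there are functions of arbitrarily small $C^s$ norm outside all these sets, and sufficiently small functions are regular. ∎

### 5.2 Saturation of linear blocks

Let $\partial f(x)$ be the set of supergradients of $f$ at $x$, that is, the vectors $v$ with
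$$f(\exp_xw)\le f(x)+\langle v,w\rangle+o(|w|).$$
Call $v$ a *minimizing vector* from $x$ to $y$ if $\exp_xv=y$ and $|v|=d(x,y)$. Then $-v$ is a supergradient of $c(\cdot,y)$ at $x$ (McCann, 2001). It is also a supergradient of any discrete potential in which the site $y$ attains the minimum at $x$.

If $\phi\in C^1$ and $e(\psi,\phi)\le\delta$, every element of $\partial\psi(x)$ is within $\delta$ of $\nabla\phi(x)$. If moreover $\psi(x)=S_j(x)$ in (1), then $\sum_{k\ge j}\lambda_k\partial\phi_k(x)\subset\partial\psi(x)$. Hence
$$\lambda_k\operatorname{diam}\partial\phi_k(x)\le2\delta\qquad\text{for all }k\ge j. \tag{8}$$
For a linear block, this holds for all $k$ and $x$.

**Theorem 4.** *There is $C=C(\mathcal M)$ such that, for every $\phi\in C^1(\mathcal M)$ and every linear block $\psi$ with $K$ layers of at most $m$ sites,*
$$e(\psi,\phi)\ge\frac{\|\nabla\phi\|_\infty}{C\,K\,m^{1/n}}.$$
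*If $\psi$ has size $N$, then also $e(\psi,\phi)\ge\|\nabla\phi\|_\infty/(CN)$.*

*Proof.* Put $\delta=e(\psi,\phi)$, and fix a layer $\phi_k$ with $m_k$ sites. By comparing volumes, some point $y$ is at distance at least $m_k^{-1/n}/C$ from all these sites.

Let $x$ minimize $c(\cdot,y)-\phi_k$. Then $c(\cdot,y)$ plus a constant touches $\phi_k$ from above at $x$. So $-\partial\phi_k(x)$ contains a minimizing vector to $y$, as well as one to a site. Since $\exp$ is Lipschitz on bounded sets, $\operatorname{diam}\partial\phi_k(x)\ge m_k^{-1/n}/C$.

By (8), $\lambda_k\le C\delta m_k^{1/n}$. Both claims follow from
$$\|\nabla\phi\|_\infty\le\delta+|\mathcal M|\sum_k\lambda_k\le C\delta\sum_km_k^{1/n}.\qquad∎$$

### 5.3 Saturation of general blocks

The ReLU can hide the kinks of a layer by switching that layer off, so the last argument does not cover general blocks. We construct a target that prevents this. It moves a small ball so far that nearly all the weight must stay switched on there, and it bends sharply inside that ball.

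**Theorem 5.** *Let $\mathcal M$ be a product of one or more round spheres, circles allowed, of total dimension $n\ge2$. There are a regular $\phi\in C^\infty(\mathcal M)$ and a constant $C$ such that $e_N(\phi)\ge1/(CN)$ for all $N$.*

We first describe the layers whose kinks are all small. For an open ball $\mathcal U$ in such a manifold, let $\mathcal Y$ be the set of points whose cut locus misses $\mathcal U$.

**Lemma 6.** *Let $\phi_j$ be discrete potentials with $m_j$ sites such that $m_j\sup_{\mathcal U}\operatorname{diam}\partial\phi_j\to0$. Along a subsequence, there is $y\in\mathcal Y$ with $\partial\phi_j(x)\to\{\nabla_xc(x,y)\}$ for every $x\in\mathcal U$.*

*Proof.* Put $\epsilon_j=\sup_{\mathcal U}\operatorname{diam}\partial\phi_j$. Two sites that attain the minimum at a common point of $\mathcal U$ are within $C\epsilon_j$ of each other. The sets on which the individual sites attain the minimum are closed, and they cover the connected set $\mathcal U$. So all sites used in $\mathcal U$ are within $Cm_j\epsilon_j$ of each other. Along a subsequence they converge to a point $y$. After subtracting constants, $\phi_j\to c(\cdot,y)$ uniformly on $\mathcal U$.

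Suppose $\bar x\in\mathcal U$ is a cut point of $y$. On a product of spheres, there are then two distinct minimizing vectors from $\bar x$ to $y$. Their average gives a supergradient $v$ of $c(\cdot,y)$ with $|v|<d(\bar x,y)$.

In a chart, maximize $\phi_j(x)-\langle v,x-\bar x\rangle-C|x-\bar x|^2$ over a small closed ball about $\bar x$. For large $C$, semiconcavity of $c(\cdot,y)$ shows that the maximizers $x_j$ tend to $\bar x$. We obtain $v_j\in\partial\phi_j(x_j)$ with $v_j\to v$. But $-v_j$ is within $\epsilon_j$ of a minimizing vector to a site used at $x_j$, so $|v_j|\to d(\bar x,y)$. This is a contradiction.

Thus $y\in\mathcal Y$. At any $x\in\mathcal U$, minimizing vectors to the sites used at $x$ converge to $\log_xy$. Since $\epsilon_j\to0$, the lemma follows. ∎

*Proof of Theorem 5.* Let $H$ be the diameter of the first factor. Near a point $x_0$, choose smooth orthonormal vector fields $V,V'$, with $V$ tangent to the first factor. Every minimizing vector $v$ satisfies $|\langle v,V\rangle|\le H$. Fix a small $\theta>0$, depending only on $\mathcal M$.

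**The target.** Consider the vectors $H((1-\theta)V\pm\sqrt\theta\,V')$ at $x_0$. Their components in the first factor have length at most $H\sqrt{1-\theta+\theta^2}<H$, and their other components are small. They are therefore equal to $\nabla_xc(x_0,y_\pm)$ for points $y_\pm$ outside the cut locus of $x_0$. Put
$$\phi^*=\min_\pm\big(c(\cdot,y_\pm)-c(x_0,y_\pm)\big).$$

Choose $r>0$ so that on $B(x_0,3r)$ both functions $c(\cdot,y_\pm)$ are smooth, with derivative at least $(1-2\theta)H$ along $V$. Let $\mathcal U=B(x_0,2r)$.

For $y\in\mathcal Y$ and $x\in B(x_0,r)$, each component of $x$ is at distance at least $r$ from the antipode of the corresponding component of $y$. The Hessians of the functions $c(\cdot,y)$, $y\in\mathcal Y$, are thus uniformly bounded on $B(x_0,r)$.

Arbitrarily near $x_0$ there are points $x_\pm$ at which only $y_\pm$ attains the minimum in $\phi^*$. Write
$$\Lambda f=\langle\nabla f,V'\rangle(x_+)-\langle\nabla f,V'\rangle(x_-).$$
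Choose $x_\pm\in B(x_0,r)$ so close to $x_0$ that
$$\Lambda\phi^*\ge\tfrac32H\sqrt\theta,\qquad|\Lambda c(\cdot,y)|\le\theta H\quad\text{for all }y\in\mathcal Y. \tag{9}$$

Average $\phi^*$ over the isometry group, against a smooth probability density concentrated near the identity. The result $\bar\phi$ is smooth because the group acts transitively. It is $c$-concave because the $c$-concave functions form a closed convex set. Let $\phi=(1-\theta)\bar\phi$. If the density is concentrated enough, then
$$\langle\nabla\phi,V\rangle\ge(1-4\theta)H\ \text{ on }\mathcal U,\qquad\Lambda\phi\ge H\sqrt\theta. \tag{10}$$

To see that $\phi$ is regular, fix $z$. The function $\phi+\theta c(\cdot,z)$ is $c$-concave and has gradient $\nabla\phi(z)$ at $z$. It is therefore touched from above at $z$ by $c(\cdot,T_\phi z)$ plus a constant. This says that $D_\phi(x,z)\ge\theta c(x,z)$. Also, $-\nabla\phi(z)$ is $1-\theta$ times a minimizing vector, so $T_\phi z$ is not a cut point of $z$.

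**Nearly all the weight is switched on.** Since $e_N$ is nonincreasing, it suffices to show that $\liminf Ne_N(\phi)>0$. Suppose not. Then, along a sequence $N\to\infty$, there are blocks $\psi$ of size at most $N$ and numbers $\delta>e(\psi,\phi)$ with $N\delta\to0$.

For $x\in\mathcal U$, choose $j(x)$ with $\psi(x)=S_{j(x)}(x)$. For each $k$, choose $v_k(x)\in\partial\phi_k(x)$ whose negative is a minimizing vector. Then
$$\Big|\sum_{k\ge j(x)}\lambda_kv_k(x)-\nabla\phi(x)\Big|\le\delta. \tag{11}$$
Taking components along $V$ and using (10) gives $\sum_{k\ge j(x)}\lambda_k\ge1-5\theta$ for large $N$. Let $j^*=\max_{\mathcal U}j(x)$. The layers $k<j^*$ have total weight at most $5\theta$. The layers $k\ge j^*$ satisfy (8) throughout $\mathcal U$.

**These layers cannot bend.** Put $\eta=\sqrt{N\delta}$. The layers with $\lambda_k\le m_k\delta/\eta$ have total weight at most $\eta$. By (8), every other layer $k\ge j^*$ satisfies
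$$m_k\sup_{\mathcal U}\operatorname{diam}\partial\phi_k\le2\eta\to0.$$
For these layers, Lemma 6 and (9) give
$$\langle v_k,V'\rangle(x_+)-\langle v_k,V'\rangle(x_-)\le\theta H+o(1).$$
The bound is uniform in $k$, since a sequence of exceptions would contradict Lemma 6.

Now use (11) at $x_+$ and $x_-$, and bound the remaining layers by $|v_k|\le|\mathcal M|$. We obtain
$$H\sqrt\theta\le\Lambda\phi\le\theta H+10\,\theta|\mathcal M|+o(1).$$
This is false if $\theta$ was chosen small enough. ∎

### 5.4 Discussion

**Width and depth.** For regular $C^{n+1}$ targets, Theorems 2 and 4 give the exponent $1/n$ to the number of sites per layer and the exponent $1$ to the number of layers. Once the layers are wide enough, further sites are asymptotically better spent on new layers. The required width and the constants depend on the target and the dimension, and may be exponential in $n$. The results concern representation and do not address training.

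**What remains open.** We have not optimized the power of the logarithm, and do not know whether it can be removed. Outside products of spheres, we prove saturation at $1/N$ only for linear blocks. Our lower bounds concern the uniform error of one block with hard minima, and do not cover the soft-min variant of Cohen et al.

## 6. Conclusion

For regular $C^s$ targets, $s>2$, on a closed manifold of dimension $n\ge2$, multi-layer blocks improve the RCPM rate from $N^{-1/n}$ to $N^{-\min\{1,(s-1)/n\}}$, up to logarithms. This exponent is optimal in the worst case on every such manifold when $s\le n+1$, and on products of round spheres for all $s>2$. The transition occurs at $s=n+1$, which is also the order of smoothness at which every regular potential becomes an exact average of discrete potentials with finitely many fixed sites.
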